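\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Equal Treatment, Ordinal Efficiency and Weak Strategy-Proofness Are Compatible for Strict Preferences over Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

This paper considers lotteries over an arbitrary finite set of feasible assignments when agents have strict preferences over their own bundles. We prove that there always exists a mechanism that satisfies equal treatment of equals, ordinal efficiency, and weak strategy-proofness. With unit demand and simple capacities, the probabilistic serial mechanism has these properties, but its standard extensions to bundles and to general constraints are not weakly strategy-proof. Our result allows arbitrary complementarities, keeps every constraint exactly, and holds in markets of every size. The mechanism is anonymous within categories of interchangeable agents. It gives each agent her best feasible bundle with positive probability and, with probability arbitrarily close to one, maximizes the number of agents who receive that bundle. The construction uses very small probabilities and is not claimed to be computationally efficient.

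\newpage

\section{Introduction}

This paper asks whether fairness, efficiency, and incentives can be reconciled when bundles of indivisible objects are assigned by lottery. The fairness requirement is equal treatment of equals (ETE). The efficiency requirement is ordinal efficiency (OE), under which no other lottery is a Pareto improvement in the sense of first-order stochastic dominance.

For unit demand and simple capacity constraints, Bogomolnaia and Moulin (2001) give the answer. With four or more agents, ETE and OE are incompatible with strategy-proofness. They are compatible with weak strategy-proofness, which requires that no misreport yield a lottery that strictly stochastically dominates the truthful one. The probabilistic serial mechanism has all three properties.

In course allocation, day-care matching, and similar problems, agents demand bundles or the constraints are more complex. Here the positive result has not been recovered. The extension of the probabilistic serial mechanism to general constraints by Balbuzanov (2022) is not weakly strategy-proof. Kornbluth et al. (2025) show the same for the extension to bundles by Nguyen et al. (2016). Okumura (2025) combines general constraints with general preferences over bundles and obtains ETE and OE by redistributing suitable pure assignments among equals. He shows that the resulting mechanism also fails weak strategy-proofness, and he reads these failures as a sign that fairness may be hard to combine with even this weak incentive property in general models.

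We show that the three properties are always compatible in Okumura's model. For every finite set of feasible pure assignments, there is a mechanism, defined on all profiles of strict preferences over bundles, that satisfies ETE, OE, and weak strategy-proofness (Theorem 1). The feasible set need not be described by upper bounds, and it may treat different categories of agents differently. The mechanism is anonymous within each category. The designer may also choose a positive weight for each category, for example to implement affirmative action. With probability arbitrarily close to one, the mechanism then maximizes the weighted number of agents who receive their best feasible bundles.

The construction has three parts, each of which deters one kind of misreport. First, we use only the agents' first choices to select a set of pure assignments and a lottery over it. An agent who misreports her first choice strictly lowers her probability of receiving the true one. Under general constraints, a false claim can displace competitors and thereby free the bundle the agent really wants. We deal with this by ordering the magnitudes of small probabilities across all profiles at once, so that whatever is gained through such displacement is smaller than what truth-telling guarantees.

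Second, we ask a sequence of yes-or-no questions that reveal each agent's second choice within the selected set. A false yes lowers the probability of her first choice, and a false no lowers the total probability of her first two choices. The difficulty is to obtain both inequalities while agents who give the same answers continue to be treated identically.

Third, we show that two choices are enough. If an agent can receive a third bundle, a small reweighting of the lottery makes the outcomes of all her remaining reports mutually incomparable. The rest of the assignment can then be chosen efficiently without regard to incentives.

The result is an existence theorem. It shows that no impossibility can be derived from these three axioms in this model, whatever the constraints and complementarities. It does not provide a polynomial-time mechanism, and the losses that deter manipulation may be very small.

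\section{Related Literature}

We use the lottery-based model of Okumura (2025). His ETE reassignment, which randomly permutes bundles among equals, is our tool for symmetrizing lotteries. We apply it to agents who have given the same answers so far, whether or not their entire preferences coincide.

Several studies obtain fairness and efficiency beyond the model of Bogomolnaia and Moulin (2001). Budish et al. (2013) extend the probabilistic serial mechanism, together with its weak strategy-proofness, to unit demand with hierarchical quotas. Balbuzanov (2022) and Aziz and Brandl (2022) allow essentially arbitrary constraints but do not retain weak strategy-proofness. Chatterji and Liu (2020) obtain ETE, OE, and strategy-proofness for bundles on a restricted preference domain.

With general preferences over bundles, existing results weaken either efficiency or exactness. Random serial dictatorship satisfies ETE and strategy-proofness but not OE. Nguyen et al. (2016) and Nguyen et al. (2025) obtain envy-freeness and large-market incentive properties, allowing small violations of capacities. Echenique et al. (2026) keep feasibility and efficiency exact and obtain approximate envy-freeness and approximate incentive compatibility near a given large economy. We ask for less fairness than these studies, but all three of our axioms hold exactly at every profile.

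Some neighboring models have negative answers. Kojima (2009) shows that OE, envy-freeness, and weak strategy-proofness are incompatible under multi-unit demand. Aziz and Kasajima (2017) obtain an impossibility with anonymity and neutrality in place of envy-freeness. In both studies, agents rank single objects and lotteries are compared through expected quantities, so the axioms differ from ours. In voting with indifferences, anonymity, neutrality, OE, and weak strategy-proofness are incompatible (Brandl et al., 2018). Aziz et al. (2017) ask whether an anonymous, OE, and weakly strategy-proof assignment rule exists when agents may report indifferences. Our theorem assumes strict preferences and does not answer that question.

Finally, several ingredients of our proof have precedents. Certifying OE by welfare weights goes back to McLennan (2002). Our weights are generated by progressive filling, as in max-min fair rate allocation (Bertsekas and Gallager, 1992). Maximizing the number of first choices is studied in school choice by Dur et al. (2018). The reweighting in Section 4.3 is close to an argument of Brandt and Lederer (2024) for score-based voting rules, in which a change in the normalizing constant hurts a manipulator at one end of her ranking or the other. To our knowledge, the constructions behind Lemmas 1 and 2 are new.

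\section{Model}

Let $A$ be a finite set of agents, $O$ a finite set of object types, and $X\subseteq \mathbb{Z}_{+}^{|O|}$ a finite set of \textbf{bundles}. A \textbf{pure assignment} is a vector $y=(y_a)_{a\in A}\in X^{A}$. The \textbf{feasible} pure assignments form a non-empty set $Y\subseteq X^{A}$, which does not depend on the reported preferences.

The agents are partitioned into publicly known \textbf{categories}. We impose one assumption, which corresponds to Assumption 2 of Okumura (2025).

\begin{description}
\item[Assumption 1] Exchanging the bundles of two agents in the same category turns a feasible pure assignment into a feasible pure assignment.
\end{description}

This assumption restricts the partition and not $Y$. Indeed, call two agents \textbf{interchangeable} if exchanging their bundles always preserves feasibility. This is an equivalence relation, and Assumption 1 holds for its classes and for any finer partition.

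Each agent $a$ has a strict preference $\succ_a$, which may be any linear order on $X$. A profile is denoted by $\succ=(\succ_a)_{a\in A}$. Two agents are \textbf{equals} if they are in the same category and have the same preference.

An \textbf{assignment} is a lottery $\sigma$ over $Y$, with support $\mathrm{Supp}(\sigma)$. For $F\subseteq Y$, let $\Delta(F)$ be the set of lotteries with support in $F$. We identify $y$ with the lottery that selects it with probability one. We write $\sigma_a(x)$ for the probability that $a$ receives $x$, and $\sigma_a(Z)=\sum_{x\in Z}\sigma_a(x)$ for $Z\subseteq X$.

We say that $\rho_a$ \textbf{stochastically dominates} $\sigma_a$ under $\succ_a$ if
\begin{equation*}
\rho_a(\{x' : x'\succsim_a x\})\geq \sigma_a(\{x' : x'\succsim_a x\})\quad\text{for all }x\in X.
\end{equation*}
The dominance is \textbf{strict} if, in addition, $\rho_a\neq\sigma_a$. An assignment $\sigma$ is \textbf{ordinally efficient (OE)} if there is no $\rho\in\Delta(Y)$ such that $\rho_a$ stochastically dominates $\sigma_a$ for every $a$, strictly for some $a$.

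A \textbf{mechanism} $f$ maps each profile to an assignment. It is OE if $f(\succ)$ is OE at every profile, and it satisfies \textbf{ETE} if $f(\succ)_a=f(\succ)_b$ whenever $a$ and $b$ are equals. It is \textbf{weakly strategy-proof} if there are no $\succ$, $a$, and $\succ_a'$ such that $f(\succ_a',\succ_{-a})_a$ strictly stochastically dominates $f(\succ)_a$ under $\succ_a$. For a mechanism defined on a subset of the profiles, only deviations within that subset are considered.

Let $G$ be the group of permutations of $A$ that map each category to itself. A permutation $\pi\in G$ acts on pure assignments by $(\pi y)_{\pi(a)}=y_a$, and likewise on profiles and lotteries. By Assumption 1, $\pi Y=Y$. For a subgroup $G'$, a mechanism is \textbf{$G'$-symmetric} if $f(\pi{\succ})=\pi f(\succ)$ for all $\pi\in G'$ and all profiles in its domain. A $G$-symmetric mechanism is called \textbf{anonymous}. Anonymity implies ETE, because transposing two equals leaves the profile unchanged.

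The \textbf{$G'$-average} of a lottery $\sigma$ is $|G'|^{-1}\sum_{\pi\in G'}\pi\sigma$. When $G'$ consists of the permutations within groups of equals, this is Okumura's ETE reassignment.

\section{Ordinal Efficiency and Weak Strategy-Proofness}

Let $X_a=\{y_a:y\in Y\}$. The \textbf{first choice} of $a$, denoted by $t_a$, is her most preferred bundle in $X_a$. Fix numbers $c_a>0$ that are constant within each category. The following is our main result.

\begin{theorem}
Suppose that preferences are strict and that Assumption 1 holds. For every $\varepsilon>0$, there exists a mechanism that is anonymous (and hence satisfies ETE), OE, and weakly strategy-proof. Moreover, at every profile,
\begin{enumerate}
\item each agent receives her first choice with positive probability, and
\item with probability at least $1-\varepsilon$, the realized pure assignment maximizes $\sum_{a:\,y_a=t_a}c_a$ over $y\in Y$.
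\end{enumerate}
\end{theorem}

If the categories are the classes of interchangeable agents, the mechanism satisfies ETE for every specification of equals that Okumura's assumptions permit. The theorem applies in particular to the standard combinatorial assignment problem.

\begin{corollary}
Suppose that $\mathbf{0}\in X$, that preferences over $X$ are strict, and that $Y$ consists of all $y\in X^A$ that respect a given capacity for each object type. Then there exists an OE and weakly strategy-proof mechanism that is symmetric under all permutations of the agents. It never exceeds a capacity and never gives an agent a bundle that she ranks below $\mathbf{0}$.
\end{corollary}

\textbf{Proof.} Apply Theorem 1 with a single category. A bundle ranked below $\mathbf{0}$ could be replaced by $\mathbf{0}$, contrary to OE. \textbf{Q.E.D.}\medskip

Before proving the theorem, we show that $\varepsilon$ cannot be set to zero.

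\subsubsection*{Example 1}

There are six agents and four object types, and $c_a=1$ for all $a$. Each agent receives at most one object, and all assigned objects must be of the same type. The first choice of $a_1$ and $a_2$ is $o_1$, and that of $a_3$ and $a_4$ is $o_2$. The other two preferences begin as follows:
\begin{equation*}
\succ_{a_5}:o_3,o_1,\ldots\qquad\qquad \succ_{a_6}:o_4,o_2,\ldots
\end{equation*}
Consider a mechanism that always maximizes the number of first choices. At this profile it never assigns $o_3$ or $o_4$. If $a_5$ ranks $o_1$ first, she receives $o_1$ with probability one. Weak strategy-proofness therefore requires that she receive $o_1$ with probability one under truth-telling. Likewise, $a_6$ must receive $o_2$ with probability one. These two requirements are incompatible.

Our mechanism instead gives $o_3$ to $a_5$ with a small probability, which she loses if she ranks $o_1$ first.\medskip

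In general, such small probabilities must preserve OE. In addition, the pure assignment that serves one agent may contain bundles that others did not rank first, and this can create new manipulations. The next subsection resolves both problems.

\subsection{First choices}

Fix a vector of first choices $t\in\prod_a X_a$. The \textbf{run for} $t$ is the following continuous-time procedure. Each agent $a$ has a weight $w_a$, which starts at zero and grows at rate $c_a$ until she is frozen. The \textbf{load} of $y\in Y$ is $\sum_{a:\,y_a=t_a}w_a$, and $y$ is \textbf{tight} if its load is one. When $y$ becomes tight, all agents $a$ with $y_a=t_a$ who are not yet frozen are frozen permanently.

Loads never decrease and never exceed one. Since $t_a\in X_a$, agent $a$ is frozen by time $1/c_a$. An \textbf{event} occurs whenever some pure assignment becomes tight. Let $\tau_0<\tau_1<\cdots$ be the times of the finitely many events, let $F_j$ be the set of pure assignments that become tight at $\tau_j$, and let $F(t)=\bigcup_jF_j$. The following properties are immediate.

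\begin{description}
\item[(F1)] The final weights are positive. Every $\rho\in\Delta(Y)$ satisfies $\sum_a w_a\rho_a(t_a)\leq1$, with equality if and only if $\rho\in\Delta(F(t))$.
\item[(F2)] Each $y\in F_j$ gives her first choice to some agent frozen at $\tau_j$. An agent frozen at $\tau_j$ receives her first choice in some $y\in F_j$ and in no $y\in F_0\cup\cdots\cup F_{j-1}$.
\item[(F3)] $F_0$ is the set of maximizers of $\sum_{a:\,y_a=t_a}c_a$ over $Y$.
\end{description}

We next choose the probabilities of the sets $F_j$. The \textbf{entry} of event $j$ is the pair $(\tau_j,|F_j|)$, and its \textbf{record} is the sequence
\begin{equation*}
h_j=\big((\tau_0,|F_0|),\ldots,(\tau_j,|F_j|)\big).
\end{equation*}
An entry $(\tau,n)$ is \textbf{stronger} than $(\tau',n')$ if $\tau<\tau'$, or if $\tau=\tau'$ and $n>n'$.

The records of all events in the runs for all $t$, together with the empty record $\emptyset$, form a finite rooted tree. The parent of a record is obtained by deleting its last entry. We compare the children of a record by the strength of their last entries. If $h$ has children $h^1,\ldots,h^p$, from strongest to weakest, define a list of the proper descendants of $h$ recursively by
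\begin{equation*}
L(h)=h^1,\ldots,h^p,\;L(h^p),\ldots,L(h^1).
\end{equation*}
The list is empty if $h$ has no children. Note that the order is reversed in the second half. For $h\neq\emptyset$, let $N(h)\geq1$ be the position of $h$ in $L(\emptyset)$. For the children of any record, we have:

\begin{description}
\item[(O1)] A stronger child precedes a weaker child.
\item[(O2)] Every child precedes all proper descendants of every child.
\item[(O3)] The proper descendants of a weaker child precede those of a stronger child.
\end{description}

Fix $0<\lambda<1/(4|A||Y|)$. Let $\sigma^t$ spread probability $\lambda^{N(h_j)}$ uniformly over $F_j$ for each $j\geq1$, and the remaining probability uniformly over $F_0$. Records are unchanged by $\pi\in G$, so $F(\pi t)=\pi F(t)$ and $\sigma^{\pi t}=\pi\sigma^t$.

By (O2), $N(h_j)$ is strictly increasing in $j$. A sum of distinct powers of $\lambda$ with integer exponents at least $n$ is at most $2\lambda^n$. In particular, $\sigma^t(F_0)\geq 1-2\lambda\geq\lambda^{N(h_0)}$. Hence, if $a$ is frozen at $\tau_j$, then (F2) gives
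\begin{equation}
\sigma^t_a(t_a)\geq\frac{\lambda^{N(h_j)}}{|Y|},\qquad\text{and}\qquad\sigma^t_a(t_a)\leq2\lambda^{N(h_j)}\ \text{ if }j\geq1. \label{share}
\end{equation}
By (F2) again, any lottery $\rho$ with $\rho_b(t_b)=\sigma^t_b(t_b)$ for all $b$ satisfies
\begin{equation}
\rho(F_j)\leq2|A|\lambda^{N(h_j)}\quad\text{for all }j\geq1. \label{level}
\end{equation}

The next result shows that misreporting the first choice is costly, however the lottery is later rearranged within the tight assignments.

\begin{lemma}
Let $t$ and $t'$ differ exactly in the coordinate of $a$. If $\rho\in\Delta(F(t'))$ and $\rho_b(t'_b)=\sigma^{t'}_b(t'_b)$ for all $b\in A$, then $\rho_a(t_a)<\sigma^t_a(t_a)$.
\end{lemma}

\textbf{Proof.} We use primes for the run for $t'$. Let $a$ be frozen at $\tau_l$ in the run for $t$ and at $\tau'_{l'}$ in the run for $t'$. We compare both runs with the \textbf{reference run}, in which the weight of $a$ is held at zero. This run is the same for $t$ and $t'$. Let $e_0,e_1,\ldots$ be the entries of its events.

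\begin{claim}
(i) The run for $t$ and the reference run have the same events before $\tau_l$, and they give the same weights to the agents other than $a$ up to and including time $\tau_l$. (ii) No $y$ with $y_a=t_a$ is tight in the reference run at time $\tau_l$. (iii) We have $h_l=(e_0,\ldots,e_{l-1},e)$, where $e$ is stronger than $e_l$ if $e_l$ exists. The corresponding statements hold for $t'$.
\end{claim}

\textbf{Proof of Claim 1.} As long as the other agents' weights agree in the two runs, each $y$ with $y_a\neq t_a$ has the same load in both. Each $y$ with $y_a=t_a$ has a smaller load in the reference run, and it is not tight in the run for $t$ before $\tau_l$. Induction over the events gives (i). At time $\tau_l$, the reference load of each $y$ with $y_a=t_a$ is at most $1-c_a\tau_l$, which gives (ii).

By (i), the time of $e_l$ is at least $\tau_l$. If it equals $\tau_l$, then (i) and (ii) imply that every pure assignment that becomes tight at that time in the reference run belongs to $F_l$. The set $F_l$ also contains some $y$ with $y_a=t_a$, so it is strictly larger. This gives (iii). \textbf{Q.E.D.}\medskip

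Let $J$ be the set of indices $j$ such that $y_a=t_a$ for some $y\in F'_j$.

\begin{claim}
If $j\in J$ and $j\leq l'$, then $\tau_l<\tau'_j$ and $l\leq j$. Moreover, $N(h_l)<N(h'_j)$ for all $j\in J$.
\end{claim}

\textbf{Proof of Claim 2.} First, suppose $j\leq l'$, and take $y\in F'_j$ with $y_a=t_a$. Since $y_a\neq t'_a$, Claim 1(i) for $t'$ shows that $y$ is tight in the reference run at time $\tau'_j$. Claim 1(ii) for $t$ then gives $\tau_l<\tau'_j$. The reference run has exactly $l$ events before $\tau_l$ and exactly $j$ events before $\tau'_j$, so $l\leq j$. Thus $h_l$ and $h'_l$ have the same parent. If $l<l'$, the last entry of $h'_l$ is $e_l$. If $l=l'$, then $j=l$, and the time in the last entry of $h'_l$ exceeds $\tau_l$. In both cases $h_l$ is the stronger child. By (O1) and (O2), $N(h_l)<N(h'_l)\leq N(h'_j)$.

Second, suppose $j>l'$ and $l\leq l'$. Then $h_l$ and $h'_l$ have the same parent, and $h'_j$ is a proper descendant of $h'_l$. The inequality follows from (O2).

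Third, suppose $j>l'$ and $l>l'$. Then $h_l$ is a proper descendant of $(e_0,\ldots,e_{l'})$, and $h'_j$ is a proper descendant of $h'_{l'}$. By Claim 1(iii) for $t'$, these two ancestors have the same parent and $h'_{l'}$ is the stronger one. The inequality follows from (O3). \textbf{Q.E.D.}\medskip

If $0\notin J$, then (\ref{level}) for $t'$, Claim 2, and (\ref{share}) give
\begin{equation*}
\rho_a(t_a)\leq\sum_{j\in J}\rho(F'_j)\leq4|A|\lambda^{N(h_l)+1}<\frac{\lambda^{N(h_l)}}{|Y|}\leq\sigma^t_a(t_a).
\end{equation*}

Now suppose $0\in J$. By Claim 2, $l=0$ and $\tau_0<\tau'_0$. The reference run has no event before $\tau'_0$, so Claim 1(i) implies that every $y\in F_0$ gives $t_a$ to $a$. By (\ref{share}) for $t'$,
\begin{equation*}
1-\rho_a(t_a)\geq\rho_a(t'_a)\geq\frac{\lambda^{N(h'_{l'})}}{|Y|}>0.
\end{equation*}
If the run for $t$ has only one event, then $\sigma^t_a(t_a)=1$ and we are done. Otherwise, $h_1$ is a proper descendant of $h_0$, which is stronger than $h'_0$. Hence $N(h'_{l'})<N(h_1)$, by (O2) if $l'=0$ and by (O3) if $l'>0$. Therefore,
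\begin{equation*}
1-\sigma^t_a(t_a)\leq1-\sigma^t(F_0)\leq2\lambda^{N(h_1)}<\frac{\lambda^{N(h'_{l'})}}{|Y|}\leq1-\rho_a(t_a).
\end{equation*}
\textbf{Q.E.D.}

\subsection{Second choices}

Until the proof of Theorem 1, we fix $t$ and write $F=F(t)$. A \textbf{block} is a maximal set of agents with the same category and the same first choice. The set $F$ is invariant under permutations within blocks. For a block $B$, the set
\begin{equation*}
Z_B=\{y_a:y\in F\}\setminus\{t_a\}
\end{equation*}
is therefore the same for all $a\in B$. If $Z_B$ is empty, the members of $B$ receive their first choice throughout $F$. Otherwise, the \textbf{second choice} $s_a$ of $a\in B$ is her most preferred bundle in $Z_B$. For $\rho\in\Delta(F)$, the probability that $a$ receives a bundle at least as good as $s_a$ is $\rho_a(\{t_a,s_a\})$.

List the pairs $(B,x)$ with $x\in Z_B$ in any fixed order. The pair $(B,x)$ is a \textbf{question}: each member of $B$ who has not yet answered yes is asked whether $x$ is her second choice. Answers are read from the reported preferences. A \textbf{history} $H$ consists of the answers to an initial segment of the list. Let $D_H$ be the set of agents who have answered yes, so that $H$ specifies $s_a$ for each $a\in D_H$. Let $G_H$ be the group of permutations that map each agent to an agent with the same block and the same answers.

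A lottery $\sigma\in\Delta(F)$ is \textbf{admissible} for $H$ if it is invariant under $G_H$, $\sigma_a(t_a)>0$ for all $a\in A$, and $\sigma_a(s_a)>0$ for all $a\in D_H$. We regard these probabilities as promises made to the agents. For any $\sigma\in\Delta(F)$, let $P_H(\sigma)$ be the polytope of lotteries $\rho\in\Delta(F)$ with
\begin{equation*}
\rho_a(t_a)=\sigma_a(t_a)\ \ (a\in A),\qquad\rho_a(s_a)\geq\sigma_a(s_a)\ \ (a\in D_H).
\end{equation*}
For $\delta>0$, let $U_H(\sigma,\delta)$ be the set of lotteries $\rho\in\Delta(F)$ with
\begin{equation*}
|\rho_a(t_a)-\sigma_a(t_a)|<\delta\ \ (a\in A),\qquad\rho_a(s_a)>\sigma_a(s_a)-\delta\ \ (a\in D_H).
\end{equation*}
This set is convex and open in $\Delta(F)$, and it contains $P_H(\rho)$ whenever it contains $\rho$. It is invariant under $G_H$ if $\sigma$ is. By compactness, every linear function $\varphi$ satisfies
\begin{equation}
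\lim_{\delta\to0}\ \sup_{\rho\in U_H(\sigma,\delta)}\varphi(\rho)=\max_{\rho\in P_H(\sigma)}\varphi(\rho). \label{compact}
\end{equation}

The next lemma revises the promises after one question. Condition (a) will deter a false yes, and condition (b) will deter a false no.

\begin{lemma}
Let $\sigma$ be admissible for $H$, and let $\delta>0$. Suppose that the next question $(B,x)$ is put to agents $1,\ldots,m$, whose common first choice is $u$. Let $H_k$ be the history obtained when exactly $1,\ldots,k$ answer yes. Then there exist $\sigma^0,\ldots,\sigma^m\in U_H(\sigma,\delta)$ such that each $\sigma^k$ is admissible for $H_k$ and, for $0\leq k<m$,
\begin{description}
\item[(a)] $\sigma^{k+1}_{k+1}(u)<\sigma^k_{k+1}(u)$, and
\item[(b)] $\sigma^{k+1}_{k+1}(\{u,x\})$ either equals one or is strictly greater than
\begin{equation*}
M_k=\max\big\{\rho_{k+1}(\{u,x\}):\rho\in P_{H_k}(\sigma^k)\big\}.
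\end{equation*}
\end{description}
\end{lemma}

\textbf{Proof.} Write $U=U_H(\sigma,\delta)$. By reducing $\delta$, we may assume that every lottery in $U$ satisfies the positivity conditions for $H$.

For $\mu\in U$ and $1\leq k\leq m$, define $T_k(\mu)$ as follows. Let $\bar\mu$ be the $G_{H_k}$-average of $\mu$, and let $T_k(\mu)$ be a $G_{H_k}$-invariant solution of
\begin{equation}
\max\Big\{\sum_{j=1}^k\rho_j(x):\rho\in P_H(\bar\mu)\Big\}. \label{lp}
\end{equation}
Such a solution is obtained by averaging any solution, and it lies in $U$. The operation averages the probabilities of $u$ within $\{1,\ldots,k\}$ and within $\{k+1,\ldots,m\}$. It gives each $j\leq k$ a probability of $x$ that is at least the average of $\mu_1(x),\ldots,\mu_k(x)$. Moreover, every $\rho\in P_{H_k}(T_k(\mu))$ is feasible for (\ref{lp}) and has $\rho_j(x)\geq T_k(\mu)_j(x)$ for all $j\leq k$. Hence every such $\rho$ solves (\ref{lp}), and these inequalities are equalities.

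We set $\sigma^0=\sigma$. For $k\geq1$, $\sigma^k$ will be a value of $T_k$. Write
\begin{equation*}
\alpha_k=\sigma^k_1(u),\quad\gamma_k=\sigma^k_1(\{u,x\})\quad(k\geq1),\qquad\beta_k=\sigma^k_m(u)\quad(k<m).
\end{equation*}
By symmetry, admissibility of $\sigma^k$ for $k\geq1$ amounts to $\alpha_k<\gamma_k$. Condition (a) says $\alpha_{k+1}<\beta_k$, and condition (b) says that $\gamma_{k+1}=1$ or $\gamma_{k+1}>M_k$. All perturbations below are taken small enough to remain in $U$.

Let $q$ be the largest number of agents among $1,\ldots,m$ who receive $x$ in a single element of $F$. Since $x\in Z_B$, we have $q\geq1$. Choose $y^*\in F$ that gives $x$ to $1,\ldots,q$.\medskip

\textit{Step 1: construction of $\sigma^1,\ldots,\sigma^q$.} Let $\alpha=\sigma_1(u)>0$ and
\begin{equation*}
v_k=\max\Big\{\frac1k\sum_{j=1}^k\rho_j(\{u,x\}):\rho\in P_H(\sigma)\Big\}\geq\alpha.
\end{equation*}
Under $T_k(\sigma)$, each $j\leq k$ receives $u$ or $x$ with probability $v_k$. Considering $T_{k+1}(\sigma)$, we obtain $v_k\geq v_{k+1}$. For small numbers $0=\eta_0<\eta_1<\cdots<\eta_q$, set
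\begin{equation*}
\sigma^k=T_k\big((1-\eta_k)T_k(\sigma)+\eta_ky^*\big)\qquad(1\leq k\leq q).
\end{equation*}
Then
\begin{equation}
\alpha_k=(1-\eta_k)\alpha,\qquad\beta_k\geq(1-\eta_k)\alpha,\qquad\gamma_k\geq(1-\eta_k)v_k+\eta_k \label{stepone}
\end{equation}
whenever these quantities are defined and $k\leq q$. This gives admissibility, and it gives (a) for $k<q$. It also shows that $\gamma_k=1$ or $\gamma_k>v_k$.

We have $M_0=v_1$. For $1\leq k<q$, let $\eta_k\to0$, and let $\rho$ be a limit point of lotteries attaining $M_k$. Then $\rho\in P_H(\sigma)$ and $\rho_j(\{u,x\})\geq v_k$ for all $j\leq k$. Hence
\begin{equation*}
\rho_{k+1}(\{u,x\})\leq(k+1)v_{k+1}-kv_k\leq v_{k+1},
\end{equation*}
so $\limsup_{\eta_k\to0}M_k\leq v_{k+1}$. Choose $\eta_q,\eta_{q-1},\ldots,\eta_1$ in this order, each sufficiently small. Then (b) holds for all $k<q$. If $q=m$, the proof is complete.\medskip

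\textit{Step 2: construction of $\sigma^{q+1},\ldots,\sigma^m$.} Let $g$ be the fraction of the agents $q+1,\ldots,m$ who receive $u$ in $y^*$. For $q\leq k<m$, we maintain the condition
\begin{equation}
\alpha_k\leq\beta_k\leq\gamma_k,\qquad\alpha_k<\beta_k\ \text{ if }g>0,\qquad\beta_k<\gamma_k\ \text{ if }g<1. \label{inv}
\end{equation}
It holds for $k=q$ by (\ref{stepone}), because $\beta_q=(1-\eta_q)\alpha+\eta_qg$. Suppose that $\sigma^k$ has been constructed for some $q\leq k<m$, and put $i=k+1$.

\begin{claim}
Let $\rho\in P_{H_k}(\sigma^k)$, and suppose that $y_i=x$ for some $y\in\mathrm{Supp}(\rho)$. Then each of $1,\ldots,k$ receives $u$ or $x$ in $y$, and at least one of them receives $u$. Moreover, $\rho_i(\{u,x\})\leq\gamma_k$.
\end{claim}

\textbf{Proof of Claim 3.} Recall that $\rho$ solves the problem (\ref{lp}) that defines $\sigma^k$. Suppose that $y_j\notin\{u,x\}$ for some $j\leq k$. Exchange the bundles of $i$ and $j$ whenever $y$ is drawn. This raises the objective and changes none of the constrained probabilities, a contradiction. Since $k+1>q$, it follows that $y_j=u$ for some $j\leq k$. Fix such a $j$.

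Suppose that some $y'\in\mathrm{Supp}(\rho)$ has $y'_i\in\{u,x\}$ and $y'_j\notin\{u,x\}$. By the preceding argument, $y'_i=u$. Exchange the bundles of $i$ and $j$ on a small probability mass of $y$ and on an equal mass of $y'$. Both agents keep their probabilities of $u$, and $j$ receives $x$ more often, again a contradiction. Hence $\rho_i(\{u,x\})\leq\rho_j(\{u,x\})=\gamma_k$. \textbf{Q.E.D.}\medskip

If $\rho\in P_{H_k}(\sigma^k)$ has $\rho_i(x)=0$, then $\rho_i(\{u,x\})=\beta_k$. Thus Claim 3 and (\ref{inv}) give
\begin{equation}
\beta_k\leq M_k\leq\gamma_k. \label{between}
\end{equation}

We first make an adjustment if $\alpha_k=\beta_k<M_k$. Take $\rho$ and $y$ as in Claim 3, and $j\leq k$ with $y_j=u$. Exchange the bundles of $i$ and $j$ on a small probability mass of $y$, apply $T_k$, and use the result as the new $\sigma^k$. This lowers $\alpha_k$, raises $\beta_k$ slightly, and does not lower $\gamma_k$. It therefore preserves admissibility and conditions (a) and (b) for $k-1$. It preserves (\ref{inv}) because we had $\beta_k<M_k\leq\gamma_k$. Claim 3 and (\ref{between}) apply to the new $\sigma^k$ as well. We may thus assume that
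\begin{equation}
\alpha_k<\beta_k\quad\text{or}\quad M_k=\beta_k. \label{either}
\end{equation}

Let $\rho\in P_{H_k}(\sigma^k)$ attain $M_k$. If $g<1$ and $M_k>\beta_k$, choose $\hat y\in\mathrm{Supp}(\rho)$ with $\hat y_i=x$. Otherwise, let $\hat y=y^*$. For small $\eta>0$, set
\begin{equation*}
\sigma^{k+1}=T_{k+1}\big((1-\eta)\rho+\eta\hat y\big).
\end{equation*}
This lottery is admissible, since $\rho_1(x)>0$. Among $1,\ldots,k+1$, let $\hat\alpha$ be the fraction who receive $u$ in $\hat y$, and let $\hat\gamma$ be the fraction who receive $u$ or $x$. Among $k+2,\ldots,m$, let $\hat\beta$ be the fraction who receive $u$. Then
\begin{align*}
\alpha_{k+1}&=(1-\eta)\frac{k\alpha_k+\beta_k}{k+1}+\eta\hat\alpha,\\
\beta_{k+1}&=(1-\eta)\beta_k+\eta\hat\beta,\\
\gamma_{k+1}&\geq(1-\eta)\frac{k\gamma_k+M_k}{k+1}+\eta\hat\gamma.
\end{align*}
If $k+1=m$, all statements about $\hat\beta$ and $\beta_{k+1}$ are omitted. We verify (a) and (b) for $k$, and (\ref{inv}) for $k+1$.

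First, suppose $\alpha_k=\beta_k$. By (\ref{inv}) and (\ref{either}), $g=0$ and $M_k=\beta_k<\gamma_k$. Hence $\hat y=y^*$ and $\hat\alpha=\hat\beta=0$. For small $\eta$,
\begin{equation*}
\alpha_{k+1}=\beta_{k+1}=(1-\eta)\beta_k<\beta_k=M_k<\gamma_{k+1},
\end{equation*}
which gives all three conditions.

Second, suppose $\alpha_k<\beta_k$. For small $\eta$, $\alpha_{k+1}$ is smaller than both $\beta_k$ and $\beta_{k+1}$, so (a) holds. If $M_k<\gamma_k$, then (b) holds for small $\eta$. If $M_k=\gamma_k$, then $\hat\gamma=1$. Indeed, either $g=1$ and $\hat y=y^*$, or $g<1$, in which case $M_k=\gamma_k>\beta_k$ and Claim 3 applies to $\hat y$. Hence $\gamma_{k+1}\geq(1-\eta)M_k+\eta$, which gives (b).

It remains to compare $\beta_{k+1}$ with $\gamma_{k+1}$ in this second case. If $g<1$, then $\beta_k<\gamma_k$ and $\beta_k\leq M_k$, so $\beta_{k+1}<\gamma_{k+1}$ for small $\eta$. If $g=1$, then $\hat\gamma=1$, and (\ref{between}) gives $\gamma_{k+1}\geq(1-\eta)\beta_k+\eta\geq\beta_{k+1}$. Thus (\ref{inv}) holds for $k+1$, and the induction is complete. \textbf{Q.E.D.}

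\subsection{The remaining ranks}

Let $\mathcal{R}_H$ be the set of profiles that have first choices $t$ and produce the answers in $H$. A mechanism on $\mathcal{R}_H$ is \textbf{suitable for} $H$ if it is $G_H$-symmetric, OE, and weakly strategy-proof, and if every agent who has a second choice always receives it with positive probability. When $\mathcal{R}_H$ is empty, these requirements are vacuous.

\begin{lemma}
Suppose that $H$ contains the answers to all questions, $\sigma$ is admissible for $H$, and $\delta>0$. Then there exists a mechanism that is suitable for $H$ and takes values in $U_H(\sigma,\delta)$.
\end{lemma}

\textbf{Proof.} We may assume $\mathcal{R}_H\neq\emptyset$. Then $D=D_H$ is the set of all agents who have a second choice. Let $\mu$ be a $G_H$-invariant maximizer of $\sum_{a\in D}\rho_a(s_a)$ over $\rho\in P_H(\sigma)$, and let
\begin{equation*}
E=\{a\in D:\mu_a(\{t_a,s_a\})<1\}.
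\end{equation*}
Choose an injective map $\theta$ from the linear orders on $X$ to the interval $(1,1+\eta)$. For each profile in $\mathcal{R}_H$, let $\mu^{\succ}$ be the lottery such that $\mu^{\succ}(y)$ is proportional to
\begin{equation*}
\mu(y)\prod_{a\in E:\;y_a=s_a}\theta(\succ_a).
\end{equation*}
It has the same support as $\mu$. For small $\eta>0$, it lies in $U_H(\sigma,\delta)$ at every profile.

Consider the lotteries $\rho\in\Delta(F)$ with
\begin{equation}
\rho_a(t_a)=\mu^{\succ}_a(t_a)\ \ (a\in A),\qquad\rho_a(s_a)=\mu^{\succ}_a(s_a)\ \ (a\in D). \label{fiber}
\end{equation}
Among them, take those that minimize the expected sum of the ranks of the agents' bundles under $\succ$, where the best bundle has rank one. These form a non-empty polytope. Let $f(\succ)$ be its unique element of smallest Euclidean norm. Then $f$ is $G_H$-symmetric, takes values in $U_H(\sigma,\delta)$, and gives each $a\in D$ her second choice with positive probability.

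We show that $f(\succ)$ is OE. Suppose that $\rho\in\Delta(Y)$ stochastically dominates it for every agent. Then $\rho_a(t_a)\geq\mu^{\succ}_a(t_a)$ for all $a$. By (F1), these are equalities and $\rho\in\Delta(F)$. Dominance now gives $\rho_a(s_a)\geq\mu^{\succ}_a(s_a)$ for all $a\in D$. Since $\mu^{\succ}$ and $\mu$ have the same support,
\begin{equation*}
\mu+\kappa(\rho-\mu^{\succ})
\end{equation*}
is a lottery for small $\kappa>0$, and it belongs to $P_H(\sigma)$. The optimality of $\mu$ therefore forces $\rho_a(s_a)=\mu^{\succ}_a(s_a)$ for all $a\in D$. Thus $\rho$ satisfies (\ref{fiber}). If the dominance were strict for some agent, $\rho$ would have a smaller expected sum of ranks than $f(\succ)$, a contradiction.

We next show weak strategy-proofness on $\mathcal{R}_H$. If $a\notin E$, then (\ref{fiber}) gives $f(\succ)_a=\mu^{\succ}_a$, which does not depend on her report. Let $a\in E$, and fix the other reports. There are positive numbers $p_1,p_2,p_3$, independent of her report, such that
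\begin{align*}
f(\succ)_a(t_a)&=\frac{p_1}{p_1+\theta(\succ_a)p_2+p_3},\\
f(\succ)_a(\{t_a,s_a\})&=1-\frac{p_3}{p_1+\theta(\succ_a)p_2+p_3}.
\end{align*}
Every misreport changes $\theta(\succ_a)$. An increase strictly lowers the first probability, and a decrease strictly lowers the second. In neither case does the new lottery stochastically dominate the truthful one. \textbf{Q.E.D.}

\subsection{General existence result}

We now combine the three parts. We first extend Lemma 3 to all histories.

\begin{lemma}
For every history $H$, every $\sigma$ admissible for $H$, and every $\delta>0$, there exists a mechanism that is suitable for $H$ and takes values in $U_H(\sigma,\delta)$.
\end{lemma}

\textbf{Proof.} We use induction on the number of remaining questions. Lemma 3 covers the case in which none remains, and a question put to no agent can be skipped. Otherwise, take $\sigma^0,\ldots,\sigma^m$ from Lemma 2, and keep the notation of its proof.

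We will choose $\delta_0,\ldots,\delta_m>0$, and we write $U_k=U_{H_k}(\sigma^k,\delta_k)$. By Lemma 2 and (\ref{compact}), there is $\delta^*>0$ such that the following statements hold whenever all $\delta_k\leq\delta^*$. First, $U_k\subseteq U_H(\sigma,\delta)$ for all $k$. Second, for all $k<m$, $\rho\in U_{k+1}$, and $\rho'\in U_k$,
\begin{equation}
\rho_{k+1}(u)<\rho'_{k+1}(u). \label{falseyes}
\end{equation}
Third, if $\gamma_{k+1}<1$, then these lotteries also satisfy
\begin{equation}
\rho_{k+1}(\{u,x\})>\rho'_{k+1}(\{u,x\}). \label{falseno}
\end{equation}

For $k=0,1,\ldots,m$ in this order, choose $\delta_k\leq\delta^*$ and then, by the induction hypothesis, a mechanism $f^k$ that is suitable for $H_k$ and takes values in $U_k$. If $\gamma_{k+1}=1$, we impose one more condition on $\delta_{k+1}$. On $\mathcal{R}_{H_k}$, the second choice of agent $k+1$ is neither $u$ nor $x$, and $f^k$ gives it to her with positive probability. There are finitely many profiles, so there is $\kappa>0$ such that every value $\rho'$ of $f^k$ satisfies $\rho'_{k+1}(\{u,x\})\leq1-\kappa$. We take $\delta_{k+1}\leq\kappa/2$, so that every $\rho\in U_{k+1}$ satisfies $\rho_{k+1}(\{u,x\})>1-\kappa$. With this choice, (\ref{falseyes}) and (\ref{falseno}) hold for every $k<m$, every value $\rho$ of $f^{k+1}$, and every value $\rho'$ of $f^k$.

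Every profile in $\mathcal{R}_H$ has the form $\pi{\succ}$, where $\pi\in G_H$, the profile $\succ$ belongs to $\mathcal{R}_{H_k}$, and $k$ is the number of yes answers to the next question. Define $f(\pi{\succ})=\pi f^k(\succ)$. Two such representations differ by an element of $G_{H_k}$, and $f^k$ is $G_{H_k}$-symmetric, so $f$ is well defined. It is $G_H$-symmetric and OE, takes values in $U_H(\sigma,\delta)$, and gives second choices positive probability.

Consider a misreport within $\mathcal{R}_H$. If it does not change the answers to the next question, it is unprofitable by symmetry and the weak strategy-proofness of $f^k$. Otherwise, by symmetry, we may assume that the deviator is $k+1$ and that the other agents who answer yes are $1,\ldots,k$. If her truthful answer is no, then (\ref{falseyes}) shows that the misreport lowers the probability of her first choice. If her truthful answer is yes, then $x$ is her second choice, and (\ref{falseno}) shows that the misreport lowers the probability of a bundle at least as good as $x$. Thus $f$ is weakly strategy-proof. \textbf{Q.E.D.}\medskip

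\textbf{Proof of Theorem 1.} Choose $\lambda$ as in Section 4.1 with $4|A|\lambda\leq\varepsilon$. For each $t$, the lottery $\sigma^t$ is admissible for the empty history, whose group is $\{\pi\in G:\pi t=t\}$. Let
\begin{equation*}
U^t=\{\rho\in\Delta(F(t)):|\rho_a(t_a)-\sigma^t_a(t_a)|<\delta\text{ for all }a\in A\}.
\end{equation*}
There are finitely many vectors $t$. By Lemma 1 and (\ref{compact}), we can choose $\delta>0$ so that, whenever $t$ and $t'$ differ exactly in the coordinate of $a$,
\begin{equation}
\rho'_a(t_a)<\rho_a(t_a)\quad\text{for all }\rho\in U^t\text{ and }\rho'\in U^{t'}. \label{top}
\end{equation}
We also require $\delta\leq2\lambda$ and $\delta\leq\sigma^t_a(t_a)$ for all $t$ and $a$.

Select one $t$ from each orbit of $G$. Lemma 4 for the empty history gives a suitable mechanism $f^t$ on the profiles with first choices $t$, with values in $U^t$. For such a profile $\succ$ and for $\pi\in G$, set $f(\pi{\succ})=\pi f^t(\succ)$. This is well defined because $f^t$ is symmetric under the permutations that fix $t$. The mechanism $f$ is anonymous and OE. Since $\pi U^t=U^{\pi t}$, its value lies in $U^t$ whenever the first choices are $t$, whether or not $t$ is one of the selected vectors.

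A misreport that leaves the deviator's first choice unchanged is unprofitable by Lemma 4. By (\ref{top}), any other misreport strictly lowers the probability of her true first choice. Hence $f$ is weakly strategy-proof.

Property 1 follows from $\delta\leq\sigma^t_a(t_a)$. Finally, by (F2), every element of $F(t)\setminus F_0$ gives her first choice to an agent frozen after $\tau_0$. By (\ref{share}), each such agent receives her first choice with probability at most $2\lambda+\delta$. The probability of $F(t)\setminus F_0$ is therefore at most $4|A|\lambda\leq\varepsilon$. Property 2 follows from (F3). \textbf{Q.E.D.}

\section{Concluding Remarks}

We have shown that ETE, OE, and weak strategy-proofness are compatible whenever agents have strict preferences over their own bundles and the designer may use any lottery over a fixed finite set of pure assignments. The manipulability of the generalized probabilistic serial mechanisms, and of serial dictatorship followed by ETE reassignment, is therefore not forced by fairness and efficiency. Weak strategy-proofness cannot be strengthened to strategy-proofness, by the impossibility of Bogomolnaia and Moulin (2001). Example 1 shows that the guarantee on first choices cannot hold with probability one.

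The proof depends on the lottery formulation. We repeatedly change the probabilities of individual pure assignments, and each agent receives exactly one of her ranked alternatives in each realization. The argument does not apply when additional constraints are imposed on the probabilities themselves, or when agents compare expected quantities of single objects.

Two questions remain. The first is computational. Under general upper bounds, Okumura (2025) obtains ETE and OE in polynomial time, given explicit rankings and a polynomial-time feasibility test. Our construction optimizes over $Y$ and orders the records of all first-choice vectors. We do not know whether weak strategy-proofness can be added without losing tractability.

The second concerns stronger axioms. Our mechanism uses a fixed order of questions and a fixed numbering of preferences, and we do not claim that it is neutral or even weakly envy-free. Moreover, an agent may gain a little probability of her first choice by accepting a loss further down her ranking, so the proof does not give strategy-proofness for agents who compare lotteries lexicographically. It would be useful to know which of these properties can be added under arbitrary constraints.

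\section*{References}

\begin{description}
\item Aziz, H., Brandl, F. 2022. The vigilant eating rule: A general approach for probabilistic economic design with constraints. Games and Economic Behavior 135, 168--187.

\item Aziz, H., Kasajima, Y. 2017. Impossibilities for probabilistic assignment. Social Choice and Welfare 49, 255--275.

\item Aziz, H., Luo, P., Rizkallah, C. 2017. Incompatibility of efficiency and strategyproofness in the random assignment setting with indifferences. Economics Letters 160, 46--49.

\item Balbuzanov, I. 2022. Constrained random matching. Journal of Economic Theory 203, 105472.

\item Bertsekas, D., Gallager, R. 1992. Data Networks (2nd ed.). Prentice Hall.

\item Bogomolnaia, A., Moulin, H. 2001. A new solution to the random assignment problem. Journal of Economic Theory 100, 295--328.

\item Brandl, F., Brandt, F., Eberl, M., Geist, C. 2018. Proving the incompatibility of efficiency and strategyproofness via SMT solving. Journal of the ACM 65(2), Article 6.

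\item Brandt, F., Lederer, P. 2024. Weak strategyproofness in randomized social choice. arXiv:2412.11977.

\item Budish, E., Che, Y.-K., Kojima, F., Milgrom, P. 2013. Designing random allocation mechanisms: Theory and applications. American Economic Review 103(2), 585--623.

\item Chatterji, S., Liu, P. 2020. Random assignments of bundles. Journal of Mathematical Economics 87, 15--30.

\item Dur, U., Mennle, T., Seuken, S. 2018. First-choice maximal and first-choice stable school choice mechanisms. Proceedings of the 2018 ACM Conference on Economics and Computation, 251--268.

\item Echenique, F., Erlanson, A., Vakarova, A. 2026. Fairness and incentives in combinatorial assignment. arXiv:2611.31557.

\item Kojima, F. 2009. Random assignment of multiple indivisible objects. Mathematical Social Sciences 57, 134--142.

\item Kornbluth, D., Kushnir, A., Nguyen, T., Vohra, R. 2025. Comment on ``Assignment problems with complementarities.'' Journal of Economic Theory, 106130.

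\item McLennan, A. 2002. Ordinal efficiency and the polyhedral separating hyperplane theorem. Journal of Economic Theory 105, 435--449.

\item Nguyen, T., Peivandi, A., Vohra, R. 2016. Assignment problems with complementarities. Journal of Economic Theory 165, 209--241.

\item Nguyen, T., Teytelboym, A., Vardi, S. 2025. Efficiency, envy, and incentives in combinatorial assignment. arXiv:2509.13198.

\item Okumura, Y. 2025. Equal treatment of equals and efficiency in probabilistic assignments. arXiv preprint, first posted August 2025, revised version.
\end{description}

\end{document}
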